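\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gL}{g_{\mathcal L}}
\newcommand{\gD}{g_{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\asc}{asc}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\diam}{diam}

\title{When Does Gradient Alignment Survive Finite Steps?\\
A Sharp Theory of Surrogate-to-Decision Transfer}
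\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models are often trained on a surrogate loss and judged by a different decision risk. Shen (2026) bounded the discrepancy between the two improvements by a gradient-misalignment term plus a curvature term, and summed both along the training path. That bound is positive even under perfect alignment, and it grows with the number of updates. We remove both effects by letting the calibration scale vary over an interval. First, we determine the worst-case discrepancy exactly, as the value of a shortest-path problem for the surrogate. Shen's bound follows by taking a straight path and a one-point interval. Second, a short step of length $r$ has discrepancy at most $(1+O(r^2))\,\eps r$, where $\eps$ bounds the calibration gap near the step. No curvature of the decision risk enters. Third, let the surrogate be $\beta$-smooth and $m$-strongly convex along a two-dimensional subspace, with no convexity required in other directions. Then any two models joined by a barrier-free path of length $\ell$ have discrepancy at most $(1+\sqrt{\beta/m})\,\eps\ell$, whatever the optimizer, step sizes, horizon, and dimension. The factor cannot be lowered below $\sqrt{1+\beta/m}$. Finally, we obtain a finite-step characterization of calibration, a selection-regret bound with no curvature term, and a comparison between the terminal models of different selectors.
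\end{abstract}

\section{Introduction}

In imitation learning, policy optimization, and language-model post-training, each update follows the gradient of a trajectory loss, while success is measured by task reward. Shen \citep{shen} recently formalized the relation between the two. A step $\theta\mapsto\theta-\eta g_\tau$ lowers the population surrogate risk $\cL$ by an amount $\Lambda_\tau$, its \emph{learnability}. It lowers the decision risk $\cD$ by $U_\tau$, its \emph{decision utility}. Write $r=\eta\norm{g_\tau}$, and suppose the accessible gradients $\gL$ and $\gD$ are $\beta_\cL$- and $\beta_\cD$-Lipschitz. The main bound of \citep[Theorem~1]{shen} is
\begin{equation}
|U_\tau-c\Lambda_\tau|
\le r\norm{\gD(\theta)-c\gL(\theta)}
+\frac{r^2}{2}(\beta_\cD+c\beta_\cL)
\qquad(c\ge0).
\label{eq:shen}
\end{equation}
Summing it over $T$ steps gives the cumulative bound $B_T(c)$ of \citep[Corollary~3]{shen}.

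These bounds can be far from the truth. Suppose $\cD=-e^{-\cL}$, as for the success probability and log-loss of a single example. Every reduction of $\cL$ then reduces $\cD$. Yet \eqref{eq:shen} charges each step for curvature, no single $c$ fits the whole run, and $B_T(c)$ diverges under constant-step stochastic training. Stepwise scales are also considered in \citep{shen}, but the surrogate reductions then fail to telescope. Comparisons between different runs are left open there.

Our starting point is that both improvements depend only on the two endpoints. We may therefore compare them along any path, including one that training never visits. If the surrogate is monotone along that path, the local scales average to a single scale and no Taylor remainder arises. The main work is to construct short monotone paths for nonconvex surrogates.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
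\item \textbf{Exact transfer.} We prove an inequality that contains \eqref{eq:shen} and needs weaker regularity. It is optimal for every smooth surrogate and every pair of endpoints (Theorem~\ref{thm:exact}).
\item \textbf{No curvature term and no horizon.} We remove the additive curvature term for short steps (Theorem~\ref{thm:step}). For nonconvex surrogates with a strongly convex plane, we remove it for arbitrary steps and whole runs, with an asymptotically optimal constant (Theorem~\ref{thm:main}). We also treat convex and Polyak--\L ojasiewicz surrogates.
\item \textbf{Finite-step calibration.} We identify when every surrogate improvement is harmless for decisions, and quantify how close $\cD$ is to a monotone function of $\cL$ (Theorem~\ref{thm:link}).
\item \textbf{Selection and update spaces.} Our regret bounds vanish under perfect calibration and cover approximate selection and separate runs. Two strongly convex directions suffice, and one does not.
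\end{itemize}

\section{Related Work}

\paragraph{Surrogate calibration and proxy objectives.}
The closest work is \citep{shen}, whose setting and terminology we adopt. Classical calibration theory compares the excess risks of specified losses \citep{bartlett}. Huang and Wang \citep{huang} show that a uniform bound on $\nabla f-\nabla g$ transfers suboptimality, with error proportional to the diameter of the domain. This corresponds to one fixed scale, for which integration along a chord suffices. Work on reward hacking compares objectives that are both linear in the occupancy measure \citep{skalse,karwowski}. Here both objectives are nonlinear and the scale relating their gradients varies. In dimension two, Zapolsky \citep{zapolsky} approximates a pair of functions with small Poisson bracket by a commuting pair. We keep $\cL$ fixed, require a monotone dependence, and obtain dimension-free constants.

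\paragraph{Connectivity of loss landscapes.}
Low-loss paths between models have been observed \citep{goodfellow,garipov,frankle} and, for certain networks, proved to exist \citep{freeman,nguyen}. Nguyen \citep{nguyen} also builds constant-loss paths by letting one layer compensate for the others. Our construction compensates within two directions and controls the resulting length. Length bounds for gradient flow \citep{gupta} concern one particular monotone path, whereas we must prescribe both endpoints. For nearby points of equal loss, our one-step estimate is akin to the chord--geodesic comparison for sets of positive reach \citep{blw}.

\paragraph{Tools.}
The converse in Theorem~\ref{thm:exact} adapts the standard duality between Hamilton--Jacobi subsolutions and path costs \citep{fathi}. We also use the ideas behind Riesz's rising sun lemma \citep{riesz}, McShane's extension formula \citep{mcshane}, and the path-following proof of the Hex theorem \citep{gale}. The required arguments are given in full.

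\section{Problem Setting}

\paragraph{Risks and update space.}
Parameters range over $\Theta=\theta_0+\cU$, where $\cU$ is a linear subspace of finite dimension $n$. We identify $\Theta$ with $\R^n$. The surrogate risk $\cL$ is the mean trajectory loss, and the decision risk $\cD$ is the negative expected reward. Both are assumed continuously differentiable. Their gradients within $\Theta$ are $\gL$ and $\gD$. We call $\cL$ \emph{$\beta$-smooth} if $\gL$ is $\beta$-Lipschitz.

\paragraph{Learnability and decision utility.}
For $x,y\in\Theta$, put
\[
\Lambda(x,y)=\cL(x)-\cL(y),\qquad U(x,y)=\cD(x)-\cD(y).
\]
The pair $(\theta,\theta-\eta g_\tau)$ gives $\Lambda_\tau$ and $U_\tau$, where $g_\tau\in\cU$ is the projected trajectory gradient. The pair $(\theta_0,\theta_T)$ gives the cumulative quantities.

\paragraph{Calibration gap and transfer error.}
Fix an interval of scales $I=[a,b]$ with $0\le a\le b$. We allow $b=\infty$, meaning $I=[a,\infty)$, and use the convention $\infty\cdot0=0$. Define
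\[
\kappa_I(z)=\min_{c\in I}\norm{\gD(z)-c\gL(z)},
\qquad
E_I(x,y)=\min_{c\in I}|U(x,y)-c\Lambda(x,y)|.
\]
For $I=\{c\}$, these are the quantities in \eqref{eq:shen}. The function $\kappa=\kappa_{[0,\infty)}$ is the calibration gap of \citep{shen}, and $\kappa_I=\kappa$ wherever $I$ contains an optimal scale. The error $E_I$ is symmetric in $x$ and $y$. When $\Lambda\ge0$, the bound $E_I\le e$ says exactly that
\[
a\Lambda-e\le U\le b\Lambda+e.
\]

\paragraph{Paths.}
A \emph{path} $\gamma$ from $x$ to $y$ is a Lipschitz curve in $\Theta$, with length $\len(\gamma)$. Its \emph{total ascent} and \emph{barrier} are
\[
\asc(\gamma)=\int[(\cL\circ\gamma)'(t)]_+\,dt,
\qquad
\barr(\gamma)=\max_\gamma\cL-\max\{\cL(x),\cL(y)\}.
\]
Thus $0\le\barr(\gamma)\le\asc(\gamma)$. A path is \emph{barrier-free} if $\barr(\gamma)=0$, and is a \emph{descent path} if $\asc(\gamma)=0$. The \emph{descent distance} $d(x,y)\in[0,\infty]$ is the infimal length of a descent path from $x$ to $y$.

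\section{Main Results}

\subsection{Exact, one-step, and cumulative transfer}

The first result reduces transfer to a question about the surrogate alone. For $\eps>0$, let
\[
M_{I,\eps}(x,y)=\sup\{E_I(x,y):\ \cD\in C^1(\Theta),\ \kappa_I\le\eps\text{ on }\Theta\}
\]
be the best bound that a calibration gap of $\eps$ can give for a fixed $\cL$.

\begin{theorem}[Exact transfer bound]
\label{thm:exact}
Let $\cL(x)\ge\cL(y)$. Every path $\gamma$ from $x$ to $y$ satisfies
\begin{equation}
E_I(x,y)\le\int_\gamma\kappa_I\,ds+(b-a)\asc(\gamma).
\label{eq:path}
\end{equation}
If $\gL$ is Lipschitz, then
\begin{equation}
M_{I,\eps}(x,y)=\inf_\gamma\bigl\{\eps\len(\gamma)+(b-a)\asc(\gamma)\bigr\}.
\label{eq:dual}
\end{equation}
In particular, $M_{I,\eps}(x,y)=\eps\,d(x,y)$ when $b=\infty$. The supremum is unchanged if $\cD$ is required to have a Lipschitz gradient and, when $a=0$, to be bounded.
\end{theorem}

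\emph{Proof.} See Appendix~\ref{app:exact}.

\begin{remark}[Recovering the earlier bounds]
\label{rem:recover}
Take $I=\{c\}$ and the straight update segment. The ascent term vanishes. Under the hypotheses of \eqref{eq:shen}, the integrand at distance $s$ from $\theta$ is at most $\kappa_I(\theta)+(\beta_\cD+c\beta_\cL)s$, and integration gives \eqref{eq:shen}. The polygon through the iterates gives $B_T(c)$ in the same way.

For a prescribed $c$, equality holds in \eqref{eq:shen} when $\cL$ and $\cD$ have Hessians $-\beta_\cL\mathrm{Id}$ and $\beta_\cD\mathrm{Id}$ and the step points along $\gD-c\gL$. Removing the curvature term therefore requires information beyond the checkpoint. We use the gap on a region.
\end{remark}

\paragraph{A single step.}
The surrogate need not be monotone along the update segment. A slight bend in the segment corrects this at third-order cost.

\begin{theorem}[One-step transfer without a curvature term]
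\label{thm:step}
Let $r=\norm{y-x}$, and let $B$ be the closed ball with diameter $[x,y]$. Assume that $\cL$ is $\beta$-smooth on $B$, that $\gL(x)\ne0$, and that $\lambda=\beta r/\norm{\gL(x)}\le1/4$. Then
\begin{equation}
E_I(x,y)\le(1+2\lambda^2)\,r\sup_B\kappa_I.
\label{eq:step}
\end{equation}
For $n\ge2$, the coefficient $2$ cannot be replaced by any number below $1/24$.
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:step}.

Suppose the smoothness hypotheses of \eqref{eq:shen} hold on $B$. Then $\sup_B\kappa_I\le\norm{\gD(x)-c\gL(x)}+(\beta_\cD+c\beta_\cL)r$ for every $c\in I$. So the right side of \eqref{eq:step} is at most $9/4$ times that of \eqref{eq:shen}. It can be smaller by an arbitrary factor, since it vanishes with the gap.

\paragraph{Arbitrary steps.}
To pass beyond short steps, and to allow critical points, we use the following assumption.
\begin{quote}
\textbf{(H)} $\cL$ is $\beta$-smooth, and there are $m>0$ and a two-dimensional subspace $V\subseteq\cU$ such that $\cL$ is $m$-strongly convex on every plane $z+V$. Write $Q=\beta/m$.
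\end{quote}
The convexity requirement holds for any network trained by squared loss with two trainable output biases. It also holds for any convex loss on a linear head with an $\ell_2$ penalty on two head weights. It places no restriction on the other layers.

\begin{theorem}[Transfer at any distance]
\label{thm:main}
Assume \textup{(H)}, and let $\gamma$ be any path from $x$ to $y$. Suppose $\kappa_I\le\eps$ on the set
\[
S_\gamma=\bigl\{z:\ \min\{\cL(x),\cL(y)\}\le\cL(z)\le\max_\gamma\cL,\quad
\norm{z-x}\le(1+\sqrt Q)\len(\gamma)\bigr\}.
\]
Then
\begin{equation}
E_I(x,y)\le(1+\sqrt Q)\,\eps\len(\gamma)+(b-a)\barr(\gamma).
\label{eq:main}
\end{equation}
Moreover, for $\eps>0$ and $N=\inf_\gamma\{\eps\len(\gamma)+(b-a)\barr(\gamma)\}$,
\begin{equation}
N\le M_{I,\eps}(x,y)\le(1+\sqrt Q)\,N.
\label{eq:sandwich}
\end{equation}
For every $n\ge2$ and $Q\ge1$, the factor $1+\sqrt Q$ in \eqref{eq:main} and \eqref{eq:sandwich} cannot be replaced by any number below $\sqrt{1+Q}$.
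\end{theorem}

\emph{Proof.} See Appendix~\ref{app:main}.

Inequality \eqref{eq:path} charges for every rise of the loss. Inequality \eqref{eq:main} charges only for the highest point, and only if it lies above both endpoints. Its proof uses (H) only within distance $(1+\sqrt Q)\len(\gamma)$ of $x$. By \eqref{eq:sandwich}, short low-barrier connections are also necessary for a transfer guarantee.

\paragraph{Multi-step extension.}
Choosing $\gamma$ to be the chord of a training run gives the following statement at once.

\begin{corollary}[Horizon-free cumulative transfer]
\label{cor:cum}
Assume \textup{(H)}, and let any procedure produce $\theta_T$ from $\theta_0$. Suppose that $\cL\le\cL(\theta_0)$ on the chord $\gamma=[\theta_0,\theta_T]$ and that $\kappa_I\le\eps$ on $S_\gamma$. Then, for some $c\in I$,
\[
\bigl|[\cD(\theta_0)-\cD(\theta_T)]-c[\cL(\theta_0)-\cL(\theta_T)]\bigr|
\le(1+\sqrt Q)\,\eps\norm{\theta_T-\theta_0}.
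\]
The decision risk decreases whenever $a[\cL(\theta_0)-\cL(\theta_T)]$ exceeds the right side.
\end{corollary}

Two standard classes of surrogates admit horizon-free bounds without (H) and without a connectivity hypothesis.

\begin{proposition}[Convex and Polyak--\L ojasiewicz surrogates]
\label{prop:classes}
Let $n\ge2$ and $\cL(x)\ge\cL(y)$. Suppose $\kappa_I\le\eps$ on $K=\{\cL\le\cL(x)\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\cL$ is convex and $K$ is bounded, then $E_I(x,y)\le\frac\pi2\,\eps\diam K$. The constant $\pi/2$ is optimal.
\item Suppose $\cL$ is $\beta$-smooth, has a unique minimizer, and satisfies $\norm{\gL}^2\ge2\mu(\cL-\min\cL)$ with $\mu>0$. Then
\[
E_I(x,y)\le260\,(\beta/\mu)^{3/2}\,\eps\sqrt{2(\cL(x)-\min\cL)/\mu}.
\]
\end{enumerate}
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:classes}.

\subsection{When is calibration valid at every step size?}

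Positive collinearity characterizes first-order transfer at a noncritical checkpoint \citep[Theorem~4]{shen}. We now give a finite-step counterpart, together with a quantitative version. Call $\varphi$ an \emph{$I$-link} if $a(s-t)\le\varphi(s)-\varphi(t)\le b(s-t)$ for all $s>t$ in its domain.

\begin{theorem}[Finite-step calibration and its stability]
\label{thm:link}
For every nonempty $K\subseteq\Theta$,
\begin{equation}
\inf_\varphi\ \sup_K|\cD-\varphi\circ\cL|=\frac12\sup_{x,y\in K}E_I(x,y),
\label{eq:link}
\end{equation}
where $\varphi$ ranges over $I$-links on $\cL(K)$. If \textup{(H)} holds and any two points are joined by a barrier-free path, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2em]
\item $\Lambda(x,y)\ge0$ implies $U(x,y)\ge0$ for all $x,y\in\Theta$;
\item $\kappa\equiv0$ on $\Theta$;
\item $\cD=\varphi\circ\cL$ for a nondecreasing function $\varphi$.
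\end{enumerate}
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:link}.

\textbf{\emph{Joint interpretation.}}
By \eqref{eq:link}, a uniform transfer bound gives a single curve that predicts decision risk from surrogate risk, for all runs at once. For example, let $\cL$ be convex, let $n\ge2$, and suppose $\kappa_I\le\eps$ on a bounded sublevel set $K$. Then $\cD$ is within $\frac\pi4\eps\diam K$ of an $I$-link of $\cL$ on $K$, and the constant $\pi/4$ is optimal.

\subsection{Consequences for trajectory selection}

Our bounds hold for arbitrary pairs of models, so we can apply them directly to two competing outcomes.

\begin{corollary}[Selection regret]
\label{cor:sel}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $\cT$ be a finite pool with $\norm{g_\tau}\le G$, and let $B'$ be the closed ball of radius $\sqrt2\eta G$ about $\theta$. Assume $\cL$ is $\beta$-smooth on $B'$, $\gL(\theta)\ne0$, and $9\beta\eta G\le\norm{\gL(\theta)}$. Let $\tau_\cD$ maximize $U_\tau$. If $\sigma\in\cT$ satisfies $\Lambda_\sigma\ge\max_\tau\Lambda_\tau-\delta$, then
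\[
U_{\tau_\cD}-U_\sigma\le b\delta+\frac98\,\eta\norm{g_{\tau_\cD}-g_\sigma}\sup_{B'}\kappa_I.
\]
\item Let $x$ and $y$ be the terminal models of any two selectors, with $\cL(y)\le\cL(x)$. Under the hypotheses of Theorem~\ref{thm:main},
\[
\cD(y)-\cD(x)\le(1+\sqrt Q)\,\eps\len(\gamma)+(b-a)\barr(\gamma).
\]
\end{enumerate}
\end{corollary}

\emph{Proof.} See Appendix~\ref{app:sel}.

For exact selection, take $\delta=0$ and $I=[0,\infty)$. The regret in (i) is then zero whenever $\kappa$ vanishes on $B'$. The candidate-difference bound of \citep[Corollary~7]{shen} can have a smaller first-order term, but both regret bounds in that paper retain the term $\eta^2(\beta_\cD+c\beta_\cL)G^2$.

\subsection{The role of the update space}

Enlarging $\cU$ cannot decrease the calibration gap \citep[Proposition~8]{shen}. Theorem~\ref{thm:exact} reveals an opposing effect. A larger space contains more descent paths, so it cannot increase $d(x,y)$. The difference between one and two strongly convex directions can be unbounded.

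\begin{proposition}[One direction is not enough]
\label{prop:one}
Let $\cL(z)=z_1^2/2$ on $\R^n$, with $x=-e_1$ and $y=\delta e_1$ for some $0<\delta<1$. The chord is barrier-free and $\Lambda(x,y)>0$. Nevertheless, for every $C>0$ there is a smooth bounded $\cD$ with $\kappa\equiv0$ and $U(x,y)=-C$.
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:one}.

Thus $\dim V=2$ is the exact threshold in (H). The example has $\lambda=1+\delta$, so Theorem~\ref{thm:step} also needs some restriction on the step.

\section{A Closed-Form Example}

\paragraph{Gaussian behavioral cloning.}
Let $n\ge2$. The policy draws $A\sim\mathcal N(\theta,\mathrm{Id})$. Demonstrations are $\xi\sim\mathcal N(0,\mathrm{Id})$, with loss $\norm{\theta-\xi}^2/2$. The reward is $2^{n/2}e^{-\norm{A-u}^2/2}$, so $u$ measures the demonstrator's bias. With $J(\theta)=e^{-\norm{\theta-u}^2/4}$,
\[
\cL=\tfrac12(\norm\theta^2+n),\qquad \cD=-J,\qquad \gD-\tfrac J2\gL=-\tfrac J2u.
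\]

\paragraph{The two cumulative bounds.}
Put $R=\norm{\theta_0}$, $a=\frac12e^{-(R+\norm u)^2/4}$, and $I=[a,\frac12]$. Then $Q=1$, and $\kappa_I\le\norm u/2$ on $\{\norm\theta\le R\}$. By Corollary~\ref{cor:cum}, every run with $\Lambda=\Lambda(\theta_0,\theta_T)\ge0$ satisfies
\[
a\Lambda-2R\norm u\le U(\theta_0,\theta_T)\le\tfrac12\Lambda+2R\norm u.
\]
The error is independent of $T$ and vanishes for an unbiased demonstrator.

For comparison, the Hessian of $\cD$ at $\theta_0$ has an eigenvalue $J(\theta_0)/2$, so $\beta_\cD\ge J(\theta_0)/2$. Under SGD with step $\eta$ and fresh samples, $\mathbb E\norm{\theta_t-\xi_t}^2\ge n$. Hence $\mathbb E\inf_cB_T(c)\ge J(\theta_0)\eta^2nT/4$, even when $u=0$.

\section{Limitations}

The new bounds need the calibration gap on a region that training may not visit, and we do not address how to estimate it from probes. The scale in $E_I$ is a mean value in $I$ and cannot be chosen in advance. A narrower interval gives a more precise conclusion but may increase $\kappa_I$. The best constant in Theorem~\ref{thm:main} is determined only to lie between $\sqrt{1+Q}$ and $1+\sqrt Q$. We do not claim that the exponent $3/2$ in Proposition~\ref{prop:classes} is optimal. No experiments are reported.

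\section{Conclusion}

Given a bound on the calibration gap, the worst-case transfer error is the value of a shortest-path problem for the surrogate. The curvature term in the earlier one-step bound, and its accumulation during training, come from using a fixed scale along the realized path. With two strongly convex directions, the worst-case error is determined, up to the factor $1+\sqrt Q$, by the length and barrier of the best connection between the two models.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
\emph{Upper bound.}
Put $l=\cL\circ\gamma$, and let $e$ be the right side of \eqref{eq:path}. We may assume $e<\infty$. At each point where $\gamma$ is differentiable, some $c(t)\in I$ satisfies
\begin{equation}
|(\cD\circ\gamma)'(t)-c(t)l'(t)|\le\kappa_I(\gamma(t))\norm{\gamma'(t)}.
\label{eq:pointwise}
\end{equation}
If $b<\infty$, considering each sign of $l'$ gives
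\[
bl'-(b-a)[l']_+\le c(t)l'\le al'+(b-a)[l']_+.
\]
Insert these bounds in \eqref{eq:pointwise}, which eliminates $c(t)$, and integrate. Since $\int l'=-\Lambda$ and $\int(\cD\circ\gamma)'=-U$, we get $a\Lambda-e\le U\le b\Lambda+e$.

If $b=\infty$, then $e<\infty$ forces $l'\le0$ almost everywhere. Hence $c(t)l'\le al'$ and $U\ge a\Lambda-e$. This suffices when $\Lambda>0$. When $\Lambda=0$, we have $l'=0$ almost everywhere, and \eqref{eq:pointwise} gives $|U|\le e$. This proves \eqref{eq:path} and the inequality ``$\le$'' in \eqref{eq:dual}.

\emph{Lower bound.}
Let $\gL$ be $\beta$-Lipschitz. Fix a finite $k\in[0,b-a]$ and define
\[
u_k(z)=\inf_{\gamma:\,x\to z}\{\eps\len(\gamma)+k\asc(\gamma)\},
\qquad u=\min\{u_k,u_k(y)\}.
\]
Then $u$ is bounded, $u(x)=0$, and $u(y)=u_k(y)$. Appending a segment to a path shows that
\[
u_k(z+v)-u_k(z)\le\eps\norm v+k\int_0^1[\ip{\gL(z+tv)}{v}]_+\,dt
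\]
for all $z$ and $v$. The right side is nonnegative, so the same inequality holds for $u$. Thus $u$ is locally Lipschitz, and at almost every $z$,
\[
\ip{\nabla u(z)}{v}\le\eps\norm v+k[\ip{\gL(z)}{v}]_+\qquad\text{for all }v.
\]
Let $u^\delta$ be the convolution of $u$ with a smooth probability density supported in the ball of radius $\delta$. For all $z$ and $v$,
\[
\ip{\nabla u^\delta(z)}{v}\le(\eps+k\beta\delta)\norm v+k[\ip{\gL(z)}{v}]_+.
\]
The right side is the support function of the compact convex set
\[
\{c\gL(z)+w:\ 0\le c\le k,\ \norm w\le\eps+k\beta\delta\},
\]
so $\nabla u^\delta(z)$ belongs to this set. Consequently,
\[
\cD=a\cL+\frac{\eps}{\eps+k\beta\delta}\,u^\delta
\]
satisfies $\kappa_I\le\eps$ everywhere. It has a Lipschitz gradient, because $u$ is bounded, and it is bounded if $a=0$. Since $\Lambda\ge0$, we have $E_I\ge a\Lambda-U$, and $a\Lambda-U\to u_k(y)$ as $\delta\to0$. Hence $M_{I,\eps}(x,y)\ge u_k(y)$. For $b<\infty$, the choice $k=b-a$ completes the proof.

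For $b=\infty$, we may assume $S=\sup_ku_k(y)<\infty$. For each integer $k\ge1$, choose a constant-speed path $\gamma_k:[0,1]\to\Theta$ from $x$ to $y$ with
\[
\eps\len(\gamma_k)+k\asc(\gamma_k)\le S+1/k.
\]
By Arzel\`a--Ascoli, a subsequence converges uniformly to a path $\gamma$ with $\eps\len(\gamma)\le S$. For $s<t$, we have $\cL(\gamma_k(t))-\cL(\gamma_k(s))\le\asc(\gamma_k)\to0$. So $\gamma$ is a descent path, and $\eps\,d(x,y)\le S\le M_{I,\eps}(x,y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}
\label{app:step}

\begin{lemma}
\label{lem:bend}
Under the hypotheses of Theorem~\ref{thm:step}, there is a path in $B$ from $x$ to $y$, of length at most $(1+2\lambda^2)r$, along which $\cL$ is monotone.
\end{lemma}

\begin{proof}
Assume $r>0$, and put $e=(y-x)/r$. If $\ip{\gL}{e}$ has no zero on $[x,y]$, the segment works. Otherwise, let $p$ be such a zero. Then $\norm{\gL(p)}\ge\norm{\gL(x)}-\beta r>0$, and $v=\gL(p)/\norm{\gL(p)}$ is orthogonal to $e$. Define
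\[
F(s,t)=\cL(x+se+tv)-(1-s/r)\cL(x)-(s/r)\cL(y).
\]
By the mean value theorem, $(\cL(y)-\cL(x))/r=\ip{\gL(p')}{e}$ for some $p'\in[x,y]$. Since $B$ has diameter $r$, whenever $x+se+tv\in B$ we have
\[
|\partial_sF|\le\beta r,\qquad
\partial_tF\ge\norm{\gL(p)}-\beta r\ge\norm{\gL(x)}-2\beta r>0.
\]
Thus $|\partial_sF|\le k\,\partial_tF$, where $k=\lambda/(1-2\lambda)\le2\lambda\le1/2$.

The rhombus $|t|\le k\min\{s,r-s\}$ corresponds to a subset of $B$, and $F(0,0)=F(r,0)=0$. Integrating along its edges from these two vertices gives $F\ge0$ on the upper edges and $F\le0$ on the lower edges. So for each $s\in[0,r]$ there is a unique zero $(s,w(s))$ in the rhombus. The mean value theorem between two such zeros gives $|w(s)-w(s')|\le k|s-s'|$. The path $s\mapsto x+se+w(s)v$ therefore has length at most $r\sqrt{1+k^2}\le(1+2\lambda^2)r$. Along it, $\cL$ is an affine function of $s$.
\end{proof}

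\begin{proof}[Proof of Theorem~\ref{thm:step}]
Orient the path of Lemma~\ref{lem:bend} so that it descends. Then \eqref{eq:path} and the symmetry of $E_I$ give \eqref{eq:step}.

For the lower bound, take $I=[0,\infty)$, $\cL(z)=\beta\norm z^2/2$, and $\norm x=\norm y=R$, so that $\lambda=r/R$. Descent paths from $x$ to $y$ stay on the sphere of radius $R$. Hence
\[
d(x,y)=2R\arcsin(\lambda/2)\ge(1+\lambda^2/24)\,r,
\]
and \eqref{eq:dual} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first lift a chord that dips below a level onto that level. We then apply this to every dip of a shortest path.

\begin{lemma}
\label{lem:lift}
Assume \textup{(H)}. Let $x\ne y$ satisfy $\cL(x)=\cL(y)=h$, and suppose $\cL<h$ on the open segment between them. Then there is a path in $\{\cL=h\}$ from $x$ to $y$ of length at most $(1+\sqrt Q)\norm{y-x}$.
\end{lemma}

\begin{proof}
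Put $r=\norm{y-x}$ and $e=(y-x)/r$. Because $\dim V=2$, some unit vector $v\in V$ is orthogonal to $\gL(x)$. Replacing $v$ by $-v$ if necessary, we also have $\ip{\gL(y)}{v}\ge0$. On $[0,r]\times[0,\sqrt Q\,r]$, define
\[
F(s,t)=\cL(x+se+tv)-h.
\]
Strong convexity and the choice of $v$ give $F(0,t)\ge mt^2/2$ and $F(r,t)\ge mt^2/2$. Since $s\mapsto F(s,t)-\beta s^2/2$ is concave,
\begin{equation}
F(s,t)\ge\frac m2t^2-\frac\beta2s(r-s).
\label{eq:ellipse}
\end{equation}

Fix $0<s<r$. The convex function $F(s,\cdot)$ is negative at $0$ and, by \eqref{eq:ellipse}, positive at $\sqrt Q\,r$. It therefore has a unique zero $w(s)>0$, at which $\partial_tF>0$. By the implicit function theorem, $w$ is $C^1$ on $(0,r)$, with $w'=-\partial_sF/\partial_tF$. By \eqref{eq:ellipse}, $w(s)^2\le Qs(r-s)$. So $w$ extends continuously with $w(0)=w(r)=0$, and
\begin{equation}
F(s,w(s))=0,\qquad \partial_tF(s,w(s))\ge0\qquad(0\le s\le r).
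\label{eq:graph}
\end{equation}

It remains to bound the total variation of $w$. Let $J$ be a component of the open set $\{s\in(0,r):w'(s)\ne0\}$. On $J$, the function $w$ is strictly monotone. Label the endpoints of $J$ as $s_-$ and $s_+$ so that $w(s_-)<w(s_+)$. Since $w(s_+)>0$, the point $s_+$ lies in $(0,r)$. Hence $w'(s_+)=0$, and so $\partial_sF(s_+,w(s_+))=0$.

We estimate $F(s_-,w(s_+))$ in two ways. Strong convexity in $t$, with \eqref{eq:graph} at $s_-$, bounds it from below. Smoothness in $s$, expanded at $(s_+,w(s_+))$, bounds it from above:
\[
\frac m2\bigl(w(s_+)-w(s_-)\bigr)^2
\le F(s_-,w(s_+))
\le\frac\beta2(s_+-s_-)^2.
\]
Thus $\int_J|w'|\le\sqrt Q\,|J|$. Summing over the components gives $\int_0^r|w'|\le\sqrt Q\,r$. The curve $s\mapsto x+se+w(s)v$ lies in $\{\cL=h\}$ and has length at most $\int_0^r(1+|w'|)\le(1+\sqrt Q)r$. Its arc-length parametrization is the required path.
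\end{proof}

\begin{lemma}
\label{lem:sun}
Assume \textup{(H)}. If a path of length $\ell$ joins $x$ to $y$ inside $\{\cL\le\cL(x)\}$, then some descent path from $x$ to $y$ has length at most $(1+\sqrt Q)\ell$.
\end{lemma}

\begin{proof}
By Arzel\`a--Ascoli, the closed set $\{\cL\le\cL(x)\}$ contains a shortest path $\sigma$ from $x$ to $y$. Parametrize it by arc length on $[0,\ell_0]$, where $\ell_0\le\ell$. On any open interval where $\cL\circ\sigma<\cL(x)$, this path is locally shortest in $\R^n$, and so it is straight.

Define $H(s)=\max_{s\le t\le\ell_0}\cL(\sigma(t))$. This function is continuous and nonincreasing, and it equals $\cL\circ\sigma$ at $0$ and at $\ell_0$. It is locally constant on the open set $O=\{s:\cL(\sigma(s))<H(s)\}$.

Let $(s_1,s_2)$ be a component of $O$. There $H$ equals a constant $h\le\cL(x)$. We have $\cL\circ\sigma<h$ inside the component and $\cL\circ\sigma=h$ at both ends. Hence $\sigma|_{[s_1,s_2]}$ is a segment of length $s_2-s_1$ to which Lemma~\ref{lem:lift} applies. Replace it by the path from that lemma, parametrized at constant speed on $[s_1,s_2]$.

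Do this on every component, and call the result $\tilde\sigma$. It is $(1+\sqrt Q)$-Lipschitz on the closure of each component, and it equals the $1$-Lipschitz map $\sigma$ outside $O$. Given $s<t$, split $[s,t]$ at the endpoints of the components containing $s$ and $t$, if there are any. The triangle inequality then gives $\norm{\tilde\sigma(t)-\tilde\sigma(s)}\le(1+\sqrt Q)(t-s)$. Finally, $\cL\circ\tilde\sigma=H$, so $\tilde\sigma$ is a descent path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ maximize $\cL$ on $\gamma$. Apply Lemma~\ref{lem:sun} to the two parts of $\gamma$ leading from $z$ to $x$ and from $z$ to $y$. Together, the resulting paths join $x$ and $y$, have total length at most $(1+\sqrt Q)\len(\gamma)$, and lie in $S_\gamma$. Traversed from the endpoint with the larger loss, the combined path has total ascent $\barr(\gamma)$. Now \eqref{eq:path} gives \eqref{eq:main}, and with it the upper bound in \eqref{eq:sandwich}. The lower bound follows from \eqref{eq:dual} and $\asc\ge\barr$.

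For sharpness, take $I=[0,\infty)$ and
\[
\cL(z)=\frac\beta2z_1^2+\frac m2(z_2^2+\dots+z_n^2),\qquad x=e_1,\quad y=-e_1.
\]
Assumption (H) holds, and the chord is barrier-free of length $2$, so $N=2\eps$. A descent path from $x$ to $y$ stays in $\{\cL=\beta/2\}$. It therefore meets $\{z_1=0\}$ at a point of norm $\sqrt Q$, and has length at least $2\sqrt{1+Q}$. By \eqref{eq:dual}, $M_{I,\eps}(x,y)\ge\sqrt{1+Q}\,N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:classes}}
\label{app:classes}

Descent paths from $x$ stay in $K$. By \eqref{eq:path}, it suffices to bound $d(x,y)$. Put $h=\cL(y)$.

\begin{proof}[Proof of (i)]
If $\cL\ge h$ on $[x,y]$, convexity makes this segment a descent path, of length at most $\diam K$. Otherwise $\cL(z)<h$ for some $z\in[x,y]$. Work in an affine plane $\Pi$ containing $x$ and $y$. The set $C=\Pi\cap\{\cL\le h\}$ is a planar convex body with boundary $\Pi\cap\{\cL=h\}$. Let $C'\subseteq K$ be the convex hull of $C\cup\{x\}$.

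Convexity gives $\ip{\gL(y)}{p-y}\le0$ for $p\in C$, with strict inequality at $p=z$. Since $x-y$ is a positive multiple of $z-y$, the inequality also holds at $p=x$. Thus $y\in\partial C'$.

If $x\in C$, then $C'=C$ and $x\in\partial C$. If $x\notin C$, then $\partial C'$ consists of the arc $\partial C'\cap C$ and two tangent segments from $x$ to the ends of that arc. On each tangent segment, $\cL\ge h$ with equality at the far end, so $\cL$ is nonincreasing along it. In both cases, each of the two arcs of $\partial C'$ from $x$ to $y$ is a descent path. By Cauchy's formula, the perimeter of $C'$ is $\pi$ times its mean width, which is at most $\pi\diam K$. The shorter arc gives the bound.

For $\cL(z)=\norm z^2/2$ and $y=-x$, we have $d(x,y)=\frac\pi2\diam K$. Optimality follows from \eqref{eq:dual} with $I=[0,\infty)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Place the minimizer at $0$, with $\cL(0)=0$. Put $P=\beta/\mu$ and $\rho=\sqrt{2\cL/\mu}$. The hypothesis reads $\norm{\gL}\ge\mu\rho$, so $\norm{\nabla\rho}\ge1$ away from $0$. The length of a gradient-flow arc is therefore at most the change of $\rho$ along it (a standard estimate; see \citep{gupta}). The descending flow has finite length and drives $\cL$ to zero, so it converges to $0$. Together with smoothness, this gives
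\begin{equation}
\norm z\le\rho(z)\le\sqrt P\,\norm z.
\label{eq:rho}
\end{equation}
In particular, $P\ge1$. Let $R=\rho(y)$. Follow the descending flow from $x$ to a point $x'$ with $\cL(x')=h$. This has length at most $\rho(x)-R$. If $R=0$, then $x'=y$ and we are done. Assume $R>0$.

\emph{Paths below and above the level.}
Let $B_R$ be the closed ball of radius $R$ about $0$. The descending flows from $x'$ and $y$ form a path $\gamma_-$ from $x'$ to $y$. It lies in $\{\cL\le h\}\subseteq B_R$ and has length at most $2R$.

The ascending flows from $x'$ and $y$ have speed at least $\mu R$. By \eqref{eq:rho}, each reaches $\partial B_R$ after length at most $(\sqrt P-1)R$. Also by \eqref{eq:rho}, $\cL\ge h$ on $\partial B_R$. Join the two first hitting points by a shortest great-circle arc, which is possible since $n\ge2$. This gives a path $\gamma_+$ from $x'$ to $y$ in $B_R\cap\{\cL\ge h\}$, of length at most $(2\sqrt P-2+\pi)R\le\pi\sqrt P\,R$.

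\emph{A chain on the level.}
Parametrize both paths at constant speed on $[0,1]$, and set
\[
\Phi(s,t)=(1-t)\gamma_-(s)+t\gamma_+(s),\qquad(s,t)\in[0,1]^2.
\]
This map is $\pi\sqrt P\,R$-Lipschitz in $s$ and $2R$-Lipschitz in $t$. It sends the left side of the square to $x'$ and the right side to $y$. Divide the square evenly into
\[
N_1=\lceil8\pi P^{3/2}\rceil\le27P^{3/2}\ \text{columns}
\qquad\text{and}\qquad
N_2=\lceil16P\rceil\le17P\ \text{rows},
\]
and cut each cell into two triangles. The image of each triangle has diameter at most $R/(4P)$.

Color the bottom vertices blue and the top vertices red. Color every other vertex blue if $\cL\circ\Phi\le h$ there, and red otherwise. Call an edge \emph{mixed} if its ends have different colors. By continuity, the image of each mixed edge contains a point with $\cL=h$.

Each triangle has zero or two mixed edges. Form the graph whose nodes are the mixed edges, two being adjacent if they share a triangle. Interior mixed edges have degree two, and boundary mixed edges have degree one. There are none on the top or bottom, and there is an odd number on the left. Some component of the graph is therefore a path from the left side to the right side, and it uses each triangle at most once. Choosing a point of level $h$ on the image of each of its edges, we obtain
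\[
x'=z_0,z_1,\dots,z_k=y,\qquad k\le2N_1N_2,\qquad\norm{z_{i+1}-z_i}\le\frac R{4P}.
\]

Since $\norm{\gL(z_i)}\ge\mu R$, each consecutive pair has $\lambda\le1/4$. Lemma~\ref{lem:bend} joins the pair by a monotone path of length at most $9R/(32P)$. Its endpoints have equal loss, so $\cL=h$ along it. Hence
\[
d(x,y)\le\rho(x)-R+2\cdot27\cdot17\cdot\tfrac9{32}\,P^{3/2}R\le260\,P^{3/2}\rho(x).
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:link}}
\label{app:link}

\begin{proof}
Let $e=\sup_{x,y\in K}E_I(x,y)$. For any $I$-link $\varphi$ and $x,y\in K$, we have $\varphi(\cL(x))-\varphi(\cL(y))=c\Lambda(x,y)$ for some $c\in I$. Thus $e\le2\sup_K|\cD-\varphi\circ\cL|$.

Conversely, suppose $e<\infty$. The function $q(s)=\sup_{c\in I}cs$ takes values in $\R\cup\{\infty\}$, is subadditive, and has $q(0)=0$. By the definition of $e$,
\[
\cD(x)\le\cD(y)+q(\cL(x)-\cL(y))+e\qquad(x,y\in K).
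\]
For $s\in\cL(K)$, define
\[
\varphi(s)=\frac e2+\inf_{y\in K}\{\cD(y)+q(s-\cL(y))\}.
\]
The preceding inequality gives $\varphi(\cL(x))\ge\cD(x)-e/2$, and the choice $y=x$ gives $\varphi(\cL(x))\le\cD(x)+e/2$. Subadditivity gives $\varphi(s)\le\varphi(t)+q(s-t)$ for all $s$ and $t$, so $\varphi$ is an $I$-link. This proves \eqref{eq:link}, with the infimum attained.

Now take $I=[0,\infty)$. Under (ii), Theorem~\ref{thm:main} gives $E_I\equiv0$, and the construction above gives (iii). Clearly (iii) implies (i).

Assume (i), and first let $\gL(z)\ne0$. If $\ip{\gL(z)}{v}>0$, then $\Lambda(z,z-tv)>0$ for small $t>0$, so $\ip{\gD(z)}{v}\ge0$. By continuity, the same conclusion holds whenever $\ip{\gL(z)}{v}\ge0$. Hence $\gD(z)$ is a nonnegative multiple of $\gL(z)$.

Next let $\gL(z)=0$. For a unit vector $v\in V$ and $t>0$, assumption (H) gives
\[
\ip{\gL(z+tv)}{v}\ge mt\ge\norm{\gL(z+tv)}/Q.
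\]
So $z+tv$ is noncritical, and the first case yields $\ip{\gD(z+tv)}{v}\ge\norm{\gD(z+tv)}/Q$. Let $t\to0$, and add the resulting inequalities for $v$ and $-v$. This gives $\gD(z)=0$, which proves (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sel}}
\label{app:sel}

\begin{proof}
For (i), put $x=\theta-\eta g_{\tau_\cD}$ and $y=\theta-\eta g_\sigma$. Let $r=\norm{x-y}\le2\eta G$, and let $p$ be the midpoint of $[x,y]$. The parallelogram identity gives $\norm{p-\theta}^2+r^2/4\le\eta^2G^2$. Hence $\norm{p-\theta}+r/2\le\sqrt2\eta G$, and the ball with diameter $[x,y]$ lies in $B'$. Moreover,
\[
\norm{\gL(x)}\ge\norm{\gL(\theta)}-\beta\eta G\ge\tfrac89\norm{\gL(\theta)},
\qquad
\beta r\le\tfrac29\norm{\gL(\theta)}.
\]
So $\lambda\le1/4$, and Theorem~\ref{thm:step} gives $E_I(x,y)\le\frac98r\sup_{B'}\kappa_I$. Since $\Lambda(x,y)=\Lambda_\sigma-\Lambda_{\tau_\cD}\ge-\delta$, for some $c\in I$ we have
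\[
U_{\tau_\cD}-U_\sigma=-U(x,y)\le-c\Lambda(x,y)+E_I(x,y)\le b\delta+E_I(x,y).
\]
For (ii), $\Lambda(x,y)\ge0$ gives $-U(x,y)\le E_I(x,y)$, and \eqref{eq:main} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
\label{app:one}

\begin{proof}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[\delta,\infty)$. Put $\cD(z)=C\psi(z_1)$. For $z_1\le0$, we have $\gD(z)=0$. For $z_1>0$, we have $\gD(z)=(C\psi'(z_1)/z_1)\,\gL(z)$, and the coefficient is nonnegative. Thus $\kappa\equiv0$, while $\Lambda(x,y)=(1-\delta^2)/2>0$ and $U(x,y)=-C$. The chord is barrier-free because $\cL$ is convex.
\end{proof}

\end{document}
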